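# PROJECTING ONTO ALL STORED DEEP CUTS: SHARP FIXED-DIMENSION COMPLEXITY FOR NONMONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

*We consider a continuous variational inequality on a compact convex subset of $\mathbb R^n$ whose Minty problem has a solution. Each iteration takes a Minty cut whose violation is within a fixed factor of the largest one. It then projects the current iterate onto the intersection of the feasible set with all cuts found so far. We prove that, for every fixed $n$, the worst-case number of iterations needed to reach relative dual gap $\varepsilon$ has the exact order*
$$(\log(1/\varepsilon))^{\,n(n-1)/2+1}.$$
*Neither monotonicity nor an error bound is assumed. The same order holds for the Polyak minorant method with full memory. With the same kind of cuts, using only the farthest stored half-space takes order $\varepsilon^{-2}$ iterations in the worst case when $n\ge2$. The bounds count iterations, not the work of finding the cuts.*

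**Keywords:** Variational inequalities, Minty solution, projection method, stored half-spaces, iteration complexity.

**MSC2020:** 65K15, 90C33, 90C25, 90C60.

## 1. Introduction

Let $C\subset\mathbb R^n$ be nonempty, compact and convex, and let $\Gamma:C\to\mathbb R^n$ be continuous. The variational inequality problem asks for $u\in C$ with
$$\langle\Gamma(u),x-u\rangle\ge0\quad\forall x\in C,\tag{1}$$
and its Minty problem asks for $u\in C$ with
$$\langle\Gamma(x),x-u\rangle\ge0\quad\forall x\in C.\tag{2}$$
Write $S$ and $S_D$ for the two solution sets, so that $S_D\subset S$ by Minty's lemma. We assume $S_D\neq\emptyset$ and no monotonicity. The dual gap
$$\Phi(u)=\max_{y\in C}\langle\Gamma(y),u-y\rangle$$
is nonnegative on $C$ and vanishes there exactly on $S_D$. Each $y\in C$ gives a *cut* $\langle\Gamma(y),x-y\rangle\le0$ that holds on $S_D$.

Ye and He [1] solved (1) in this setting by projecting the current iterate onto the intersection of $C$ with all previous cuts. This subproblem keeps growing, and later methods [2, 3] select a single stored half-space. Li, Zhu and Postolache [4] gave an algorithm of each kind and left open which is more efficient. Behind their question is a more basic one: how much does the projection onto all stored half-spaces gain?

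We answer this for *deep* cuts, whose violation at the current point $u$ is at least a fixed fraction of $\Phi(u)$. Díaz Millán [5] used a condition of this kind for maximal monotone operators and obtained a gap of order $k^{-1/2}$ after $k$ iterations.

In convex minimization with known optimal value, a subgradient already gives a deepest cut. The update then becomes the full-memory Polyak minorant method of Devanathan and Boyd [6], a form of the level method [7]. Their analysis yields $O(\varepsilon^{-2})$ iterations in general and a linear rate under sharpness. Pang [8] proved superlinear convergence of a related scheme under a regularity assumption. By a different route, Anagnostides, Farina, Sandholm and Zhang [9] gave a polynomial-time ellipsoid method for (1) with Lipschitz $\Gamma$ and $S_D\ne\emptyset$. None of these results determines the worst-case cost of the projection update in a given dimension.

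We show that this cost has order $(\log(1/\varepsilon))^{E_n}$, where
$$E_n=\frac{n(n-1)}2+1=1,\ 2,\ 4,\ 7,\ 11,\ \dots$$
A projection in $\mathbb R^n$ is determined by at most $n$ half-spaces, which suggests at most $n$ nested loops of logarithmic length. This guess fails from dimension three on. As many as $n-1$ nested loops can advance along nearly one line and make only microscopic use of the other directions. Those directions then remain available for a complete worst-case run in dimension $n-1$. Thus $E_n=E_{n-1}+n-1$, and our upper bound shows that nothing worse can occur.

Section 2 collects the tools. Section 3 states the algorithm and the theorems and proves the upper bound. Section 4 constructs the examples that attain it.

## 2. Preliminaries

We write $P_K$ for the projection onto a closed convex set $K$, and $\operatorname{dir}x=x/\|x\|$. Note that $\|\operatorname{dir}x-\operatorname{dir}y\|\le2\|x-y\|/\|x\|$.

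**Lemma 2.1.** *The following standard facts hold.*

(a) *$z=P_K(x)$ if and only if $z\in K$ and $\langle x-z,y-z\rangle\le0$ for all $y\in K$. In that case $\|z-y\|^2\le\|x-y\|^2-\|x-z\|^2$ for $y\in K$.*

(b) (Helly) *Finitely many convex sets in $\mathbb R^d$ have a common point if every $d+1$ or fewer of them do.*

(c) *In a normed space of dimension at most $d$, a ball of radius $M$ contains at most $(2M+1)^d$ points at mutual distances at least $1$.*

The next lemma is the length bound for self-contracted curves, applied to a finite sequence.

**Lemma 2.2** ([10]). *There is a constant $c_n$ with the following property. If $z_0,\dots,z_N\in\mathbb R^n$ satisfy $\|z_j-z_l\|\le\|z_i-z_l\|$ for $i\le j\le l$, then $\sum_j\|z_{j+1}-z_j\|\le c_n\|z_0-z_N\|$.*

The bound in [10] uses the diameter, which here is at most $2\|z_0-z_N\|$.

Let $X\subset\mathbb R^n$ be closed and convex, and let $\kappa\ge1$. A *$\kappa$-chain of length $N$* consists of points $u_0,\dots,u_N\in X$ and affine functions $\ell_0,\dots,\ell_{N-1}$, called cuts, such that
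$$v_k:=\ell_k(u_k)>0,\qquad u_{k+1}=P_{K_k}(u_k),\qquad K_k=\{x\in X:\ell_i(x)\le0\ \ \forall i\le k\},\tag{3}$$
$$\ell_i(u_j)\le\kappa v_j\qquad(0\le i,j<N).\tag{4}$$
A point *satisfies* a cut if the cut is nonpositive there. Lemma 2.1(a) and the triangle inequality give
$$\|u_j-u_l\|\le\|u_i-u_l\|,\qquad\|u_i-u_j\|\le2\|u_i-u_l\|\qquad(i\le j\le l).\tag{5}$$
Hence Lemma 2.2 applies to every stretch of a chain. Also
$$v_i\le\|\nabla\ell_i\|\,\|u_i-u_j\|\qquad(i<j).\tag{6}$$
Finally, $\ell_k(u_{k+1})=0$. Otherwise $u_{k+1}$ could be moved towards $u_k$ inside $K_k$.

## 3. Main results

**Algorithm 3.1**

**Step 0.** Choose $\kappa\ge1$ and $u_0\in C$. Set $k=0$.

**Step 1.** Find $\vartheta_k\in C$ with $\langle\Gamma(\vartheta_k),u_k-\vartheta_k\rangle\ge\Phi(u_k)/\kappa$. If the left side is zero, stop.

**Step 2.** Put $H_k=\{x:\langle\Gamma(\vartheta_i),x-\vartheta_i\rangle\le0\ \ \forall i\le k\}$ and compute $u_{k+1}=P_{C\cap H_k}(u_k)$.

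**Step 3.** Replace $k$ by $k+1$ and go to Step 1.

We measure the gap relative to $\Lambda=\operatorname{diam}(C)\max_C\|\Gamma\|$.

**Remark 3.1.** Step 2 is the update of [1]. Step 1 is stronger than the line searches of [1, 4], and for a general $\Gamma$ it is a global optimization problem. Some condition on the depth of the cuts is necessary. If $C=[0,1]$ and $\Gamma$ is a small constant $\gamma>0$, then $\Phi(u)/\Lambda=u$, while the algorithms of [4] move only $O(\gamma)$ per iteration.

The proof splits a run into logarithmically many pieces, splits each piece again, and bounds the depth of this recursion. In the next two statements we fix a $\kappa$-chain with
$$\|u_i-u_j\|\le1,\qquad\|\nabla\ell_k\|\le1,\qquad v_k\ge\varepsilon,\qquad 0<\varepsilon\le1/2.\tag{7}$$
Put $L=\log_2(1/\varepsilon)$ and fix $\theta\in(0,1/4]$. Constants in $O(\cdot)$ depend only on $n,\kappa,\theta$.

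An *interval* is a nonempty set of consecutive indices in $\{0,\dots,N-1\}$. For an interval $J$, let $r(J)=\operatorname{diam}\{u_j:j\in J\}$ and $v(J)=\min_{j\in J}v_j$. An interval $J\subset I$ with first index $b$ is *aligned in $I$* if there are $e,f\in I$ with $e<b$ and $f>\max J$ such that
$$r(J)\le\theta\|u_e-u_b\|\min\{1,v(J)/v_e\},\tag{8}$$
$$r(J)\le\theta\|u_f-u_b\|,\qquad\|\operatorname{dir}(u_b-u_e)-\operatorname{dir}(u_f-u_b)\|\le\theta.\tag{9}$$

**Lemma 3.1.** *Every interval $I$ can be partitioned into $O(L)$ intervals, each of which is a singleton or is aligned in $I$.*

*Proof.* Build the partition from the left, always taking the longest admissible interval. Extend every part except the last by one index. The extended parts are not aligned, and taking every second one gives a disjoint family. So it suffices to bound by $O(L)$ the size of a disjoint family of nonaligned intervals with at least two elements each.

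We label intervals by sets of directions, following an idea of Erdős and Szekeres [11]. Partition the unit sphere into $O(1)$ cells of diameter at most $\theta/2$. The label of $J$ is the set of cells containing $\operatorname{dir}(u_f-u_b)$ for some $f\in I$ with $f>\max J$ and $\|u_f-u_b\|\ge r(J)/\theta$. There are $O(1)$ labels, so we may assume that all members $J_1<J_2<\cdots$ have the same one.

Write $J_s=[b_s,l_s]$, $r_s=r(J_s)$ and $w_s=v(J_s)=v_{e_s}$ with $e_s\in J_s$. Put $A=8/\theta$. Let $B_t$ be the maximum of $1$ and all ratios
$$\|u_j-u_{e_s}\|/w_s\quad\text{with}\quad s<t,\quad l_s<j\le l_t,\quad\|u_j-u_{e_s}\|\ge Ar_s.$$
Then $B_t$ is nondecreasing, $1\le B_t\le1/\varepsilon$, and $\varepsilon\le w_t\le r_t\le1$.

Suppose that $B_t=d/w_s$ is attained by such a ratio, with $d=\|u_j-u_{e_s}\|$. We claim that
$$\min\{w_s,w_t\}\le 2r_t/(\theta B_t).\tag{10}$$
If not, then $r_t<(\theta d/2)\min\{1,w_t/w_s\}$. It follows that $\|u_{b_t}-u_{e_s}\|\ge d/2$: use (5) if $j\le b_t$, and $r_t\le d/2$ otherwise. So $J_t$ satisfies (8) with $e=e_s$.

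Moreover $\|u_{b_t}-u_{b_s}\|\ge d/2-r_s\ge r_s/\theta$, so the cell of $\operatorname{dir}(u_{b_t}-u_{b_s})$ belongs to the common label. This direction is within $4r_s/d\le\theta/2$ of $\operatorname{dir}(u_{b_t}-u_{e_s})$. Therefore $J_t$ also satisfies (9), a contradiction. This proves (10).

Next we show that, for $t<t'$,
$$\|u_{l_t}-u_{l_{t'}}\|\le Ar_tB_{t'}/B_t.\tag{11}$$

*Case 1:* $w_t\le2r_t/(\theta B_t)$. This includes the case $B_t=1$. The definition of $B_{t'}$ gives $\|u_{e_t}-u_{l_{t'}}\|\le\max\{Ar_t,w_tB_{t'}\}$, and (11) follows from (5).

*Case 2:* otherwise (10) gives $w_s\le2r_t/(\theta B_t)$. Since $Ar_s\le d=w_sB_t$, we have $\|u_{e_s}-u_{l_{t'}}\|\le\max\{Ar_s,w_sB_{t'}\}=w_sB_{t'}$. Again (5) gives (11).

Put $\rho_t=r_t/B_t\in[\varepsilon^2,1]$. Divide the family into $O(L)$ consecutive runs on which both monotone quantities $B_t$ and $\min_{s\le t}\rho_s$ vary by a factor of at most two. For a run $[t_0,t_1]$, choose $t\le t_0$ with $\rho_t$ smallest. Lemma 2.2 and (11) give
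$$(t_1-t_0)\,\rho_tB_{t_1}/4\le\sum_{t_0<s\le t_1}r_s\le c_nA\rho_tB_{t_1}.$$
So each run has $O(1)$ members. □

Call an interval $J\subset I$ a *$\theta$-piece of $I$* if there are a unit vector $q$, indices $e,f\in I$ with $e<\min J$ and $f>\max J$, and a point $y\in\operatorname{conv}\{u_j:j\in I\}$ such that:

- $y$ satisfies every cut $\ell_i$ with $i\in J$;
- for all $j\in J$, the vectors $\operatorname{dir}(y-u_j)$, $\operatorname{dir}(u_e-u_j)$ and $\operatorname{dir}(u_j-u_f)$ are defined and lie within $4\theta$ of $q$.

**Proposition 3.1.** *Every interval $I$ can be partitioned into $O(L)$ singletons and $\theta$-pieces of $I$.*

*Proof.* By Lemma 3.1 it is enough to split an aligned interval $J$, with indices $b,e,f$, into $O(1)$ such parts. Put $M=(2n+3)\kappa$. Call $i\in J$ *flat* if $\ell_i(u_j)\ge-Mv_j$ for all $j\in J$.

For each flat $j$, form the vector $(\ell_i(u_j)/v_j)_{i\text{ flat}}$. These vectors lie in a space of dimension at most $n+1$ and have maximum norm at most $M$. For flat $i<j$, the $i$th coordinate equals $1$ in the vector of $i$ and is nonpositive in the vector of $j$. By Lemma 2.1(c), at most $(2M+1)^{n+1}$ indices are flat.

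Regard the cuts as linear functions of $(x,1)\in\mathbb R^{n+1}$, and let $Q$ be the convex hull of the points $(u_j,1)/v_j$, $j\in J$. Every cut is at most $\kappa$ on $Q$, and every nonflat cut is below $-M$ at some point of $Q$. At the average of $n+2$ such points, each of the corresponding cuts is at most $(-M+(n+1)\kappa)/(n+2)=-\kappa$. Helly's theorem gives convex weights $\mu_j$ with
$$\sum_{j\in J}\mu_j\ell_i(u_j)/v_j\le-\kappa\quad\text{for all nonflat }i\in J.$$
Set
$$y=\gamma\Big(\frac{u_e}{v_e}+\sum_{j\in J}\mu_j\frac{u_j}{v_j}\Big),\qquad\frac1\gamma=\frac1{v_e}+\sum_{j\in J}\frac{\mu_j}{v_j}.$$
By (4), $y$ satisfies all nonflat cuts of $J$. Let $q=\operatorname{dir}(u_e-u_b)$. By (8), for $j\in J$ the vector $y-u_j$ is a positive multiple of $q+z$ with $\|z\|\le2\theta$. So its direction is within $4\theta$ of $q$. The other two direction estimates follow from (8) and (9).

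Make the flat indices singletons. The remaining maximal subintervals of $J$ are $\theta$-pieces of $I$. □

The exponent comes from the next proposition.

**Proposition 3.2.** *There is $\theta\in(0,1/4]$, depending only on $n$, with the following property. Suppose that $J_0\supset J_1\supset\dots\supset J_m$ are intervals of a chain in $\mathbb R^n$, each $J_r$ is a $\theta$-piece of $J_{r-1}$, and $J_m$ has at least two elements. Then $m\le n(n-1)/2$.*

*Proof.* Otherwise there is a sequence of such configurations with $\theta\to0$ and $m=E_n$. We take all limits along a fixed free ultrafilter, so every bounded sequence converges. An index now means a choice of one index in each configuration. Assertions about finite configurations hold on a set in the ultrafilter.

Let $b_r=\min J_r$ and $k=b_m$. Let $y_r,e_r,f_r$ be the data of the piece $J_r$, and let $q_r$ be the limit of its unit vector. Put $p_j=\operatorname{dir}(u_j-u_{j+1})$, and let $\mathcal P_t$ be the set of limits of $p_j$ with $b_t\le j\le k$. Then $\mathcal P_0\supset\dots\supset\mathcal P_m$, and $\mathcal P_m$ has exactly one element. We use three facts.

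**(F1)** *If $1\le r\le t$ and $p\in\mathcal P_t$, then $\langle q_r,p\rangle\ge0$.*

Indeed, $u_{f_r}\in K_j$ gives $\langle u_{j+1}-u_{f_r},p_j\rangle\ge0$.

**(F2)** *Let $b_t\le i<l\le k+1$ and $z=\lim\operatorname{dir}(u_i-u_l)$. If $\langle z,a\rangle>0$, then $\langle\lim p_j,a\rangle>0$ for some $j\in[i,l)$.*

This follows from Lemma 2.2, on choosing $j$ to maximize $\langle p_j,a\rangle$. In particular $z\in\operatorname{span}\mathcal P_t$, and $q_t\in\operatorname{span}\mathcal P_{t-1}$.

**(F3)** *Let $1\le t\le m+1$ and $b_{t-1}\le i\le j\le k$. Put $p=\lim p_j$ and $z=\lim\operatorname{dir}(u_i-u_{j+1})$, and assume $\langle z,p\rangle>0$. Let $R,O\subset\{1,\dots,t-1\}$. Assume that $\langle q_r,p\rangle>0$ for $r\in R$, and that the $q_r$, $r\in O$, are linearly independent and orthogonal to $p$. Then $|R|+|O|\le n-1$. If equality holds, then for every $l>j+1$,*
$$\lim\operatorname{dir}(u_{j+1}-u_l)\in\operatorname{cone}(\{z\}\cup\{q_r:r\in R\})+\operatorname{span}\{q_r:r\in O\}.\tag{12}$$

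We use the sign splitting from the proof of Radon's theorem. Among $\ell_0,\dots,\ell_j$, the point $y_r$, $1\le r<t$, can violate only cuts with indices in $[b_{r-1},b_r)$. The point $y_0:=u_i$ can violate only cuts with indices at least $b_{t-1}$. So each of these cuts is violated by at most one of these points.

Put $z_r=\operatorname{dir}(y_r-u_{j+1})$ for $r\in\{0\}\cup R\cup O$. Consider a relation
$$\sum_r\gamma_rz_r=\gamma\operatorname{dir}(u_l-u_{j+1}),\qquad\gamma\ge0,\qquad\gamma+\sum_r|\gamma_r|=1,$$
where the right side is read as zero if $\gamma=0$. Let $x=\sum_r\max\{\gamma_r,0\}z_r$. For small $\tau>0$, the point $u_{j+1}+\tau x$ is a convex combination of $u_{j+1}$ and the $y_r$ with $\gamma_r>0$. It is also a convex combination of $u_{j+1}$, $u_l$ and the $y_r$ with $\gamma_r<0$. Each cut is satisfied by all points in at least one of these two lists. Hence $u_{j+1}+\tau x\in K_j$, and $\langle x,p_j\rangle\le0$.

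In the limit, this gives $\gamma_r\le0$ for $r\in\{0\}\cup R$. Suppose that $\lim\gamma=0$. Taking the inner product of the limit relation with $p$ shows that these coefficients vanish. By independence so do the others, contrary to the normalization. Thus $\lim\gamma>0$. Consequently the $z_r$ are linearly independent, which gives the inequality. In the case of equality they form a basis, so a relation exists for each $l$ and gives (12). This proves (F3).

Call $r\in\{1,\dots,t\}$ *exhausted at $t$* if $q_r\perp\mathcal P_t$. Let $N_t$ be the number of such $r$, let $D_t$ be the span of their vectors $q_r$, and let $d_t=\dim D_t\le n-1$. Put $s(d)=\sum_{i=0}^{d-1}(n-1-i)$. We prove by induction that
$$N_t\le s(d_t)\qquad(0\le t\le m).\tag{13}$$

This is clear for $t=0$. For $t\ge1$, consider the indices $r<t$ that are exhausted at $t$ but not at $t-1$. Choose a vector of $\mathcal P_{t-1}$ that is not orthogonal to all their $q_r$. Remove the indices on which it is nonzero, hence positive by (F1), and repeat until none is left.

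Numbering the choices backwards, we get groups $R_1,\dots,R_g$ and vectors $p^1,\dots,p^g$. Each $p^i$ is positive on the $q_r$ of $R_i$ and orthogonal to
$$V_i=D_{t-1}+\operatorname{span}\{q_r:r\in R_1\cup\dots\cup R_{i-1}\}.$$
Therefore $d_{t-1}=\dim V_1<\dots<\dim V_g<d_t$. By (F3), applied with $z=p$,
$$|R_i|\le n-1-\dim V_i.\tag{14}$$
Summing proves (13) unless $t$ itself is exhausted at $t$.

Suppose that it is. Then $q_t\perp D_{t-1}$ by (F2), so $d_t>d_{t-1}$, and we need one spare unit in the count. There are three cases.

*Case 1:* $g<d_t-d_{t-1}$. Some term of $s(d_t)-s(d_{t-1})$ is not used in (14). Every term is at least $1$, because $d_t\le n-1$.

*Case 2:* $g\ge2$. Take $r\in R_2$, so that $q_r\notin D_{t-1}$. In the application of (F3) to $p^1$, add $r$ to $R$ if $\langle q_r,p^1\rangle>0$, and to $O$ otherwise. This improves (14) for $R_1$ by one.

*Case 3:* $g=d_t-d_{t-1}=1$. We show that (14) is strict. Suppose instead that $|R_1|+d_{t-1}=n-1$. Put $D=D_{t-1}$ and $a=q_t$, so that $D_t=D\oplus\mathbb Ra$. We will see that the steps can never become orthogonal to $a$.

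By (F2), there is $j_0\in[e_t,b_t)$ such that $p^0=\lim p_{j_0}$ has $c:=\langle p^0,a\rangle>0$. For $r\in R_1$, the $a$-component of $q_r$ is nonzero. It is positive by (F1), since $p^0\perp D$.

Let $\mathcal K=\operatorname{cone}\{a,p^0\}\subset D^\perp$, and let $\Sigma$ be the set of unit vectors of $\mathcal K$. Any two vectors of $\Sigma$ have inner product at least $c$. Since $\lim p_k\perp a$, this limit is at distance at least $c$ from $\Sigma$. So there is a first index $j+1\in(j_0,k]$ with $\operatorname{dist}(p_{j+1},\Sigma)>c/2$. Then $p=\lim p_j$ has inner product at least $c/2$ with every vector of $\Sigma$.

Take $R=R_1$, and let $O$ index a basis of $D$. We claim that $z=\lim\operatorname{dir}(u_{j_0}-u_{j+1})$ lies in $\Sigma$. This is clear if $j=j_0$. Otherwise (12), applied at step $j_0$, puts $\lim\operatorname{dir}(u_{j_0+1}-u_{j+1})$ in $\mathcal K+D$. By (F2) this limit is orthogonal to $D$, so it lies in $\mathcal K$. Adding $u_{j_0}-u_{j_0+1}$ and using (5) proves the claim.

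Now $\langle z,p\rangle>0$. Also $p\perp D$ and $\langle p,a\rangle>0$, so $p$ is positive on the $q_r$ of $R_1$. Apply (12) at step $j$ with $i=j_0$ and $l=j+2$. It gives $\lim p_{j+1}\in(\mathcal K+D)\cap D^\perp=\mathcal K$, contrary to the choice of $j$. This proves (13).

Finally, the single vector of $\mathcal P_m$ is positive on $q_r$ for every $r$ not exhausted at $m$. By (F3), $m-N_m\le n-1-d_m$. Hence $m\le s(d_m+1)\le s(n)=n(n-1)/2$, a contradiction. □

**Theorem 3.1.** *Let $C\subset\mathbb R^n$ be compact and convex, let $\Gamma$ be continuous, and let $S_D\ne\emptyset$. There is a constant $A(n,\kappa)$ such that, for every $\varepsilon\in(0,1/2]$, Algorithm 3.1 has*
$$\Phi(u_k)\le\varepsilon\Lambda\quad\text{for some}\quad k\le A(n,\kappa)\,(\log(1/\varepsilon))^{E_n}.$$
*The algorithm either stops at a point of $S_D$ or converges to one.*

*Proof.* Take a chain satisfying (7), and take $\theta$ from Proposition 3.2. Apply Proposition 3.1 to $\{0,\dots,N-1\}$, then to every resulting part, and so on. By Proposition 3.2, only singletons remain after $E_n$ rounds. Thus
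$$N=O(L^{E_n}).\tag{15}$$

Suppose that $\Phi(u_k)>\varepsilon\Lambda$ for all $k<N$. The cuts $\ell_k(x)=\langle\Gamma(\vartheta_k),x-\vartheta_k\rangle$ satisfy $\ell_i(u_j)\le\Phi(u_j)\le\kappa v_j$, so they form a $\kappa$-chain. Divide lengths by $\operatorname{diam}C$ and values by $\Lambda$. Then (7) holds with $\varepsilon/\kappa$, and (15) gives the bound.

If the algorithm stops, then $\Phi(u_k)=0$. If it does not, then $\liminf\Phi(u_k)=0$, so some cluster point lies in $S_D$. The distance to that point is nonincreasing by Lemma 2.1(a), and convergence follows. □

The exponent cannot be lowered, even for exact deepest cuts.

**Theorem 3.2.** *For every $n\ge1$ there is $a(n)>0$ with the following property. For all sufficiently small $\varepsilon$, there are a ball $C\subset\mathbb R^n$, a Lipschitz mapping $\Gamma$ with $S_D\ne\emptyset$, and a point $u_0\in C$, such that Algorithm 3.1 with $\kappa=1$ has*
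$$\Phi(u_k)>\varepsilon\Lambda\quad\text{for all}\quad k\le a(n)\,(\log(1/\varepsilon))^{E_n}.$$

For a convex function $F$ on $\mathbb R^n$ with known minimum $F^*$, the full-memory Polyak minorant method with affine minorants [6] is (3) with $X=\mathbb R^n$ and
$$\ell_k(x)=F(u_k)-F^*+\langle g_k,x-u_k\rangle,\qquad g_k\in\partial F(u_k).$$

**Corollary 3.1.** *Fix $n$. Over convex $1$-Lipschitz functions on $\mathbb R^n$ with a minimizer within distance $1$ of $u_0$, the worst-case number of iterations this method needs to reach $F(u_k)-F^*\le\varepsilon$ is $\Theta((\log(1/\varepsilon))^{E_n})$ as $\varepsilon\to0$.*

Both statements are proved in the next section.

## 4. Worst-case examples

All chains below have $\kappa=1$, have $X$ equal to the whole space, and depend on an integer $m\ge2$. A positive quantity is *moderate* if it lies between $2^{-O(m)}$ and $2^{O(m)}$. Constants now depend only on the dimension.

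A chain is *tame* if its length and all $v_k$ and $\|\nabla\ell_k\|$ are moderate, $\|u_k\|\le2^{O(m)}$, and there is a unit vector $\omega$, its *axis*, for which all the numbers $-\langle\nabla\ell_k,\omega\rangle$ are moderate. Each step is a nonnegative combination of the vectors $-\nabla\ell_i$. Hence a tame chain satisfies
$$\langle u_k-u_0,\omega\rangle\ge2^{-O(m)}\|u_k-u_0\|.\tag{16}$$

We obtain (4) from the following **rank rule**. Suppose that (3) and the tameness bounds hold, and that each cut has an integer rank from a bounded range. Suppose also that, whenever $j<i$ and $\ell_i(u_j)>0$, either $\ell_j$ has higher rank than $\ell_i$, or their ranks agree and $\ell_i(u_j)\le v_j$. Multiply each cut of rank $r$ by $W^r$, with $W$ moderate and large enough. This gives (4) and changes no point.

A *staircase* in $\mathbb R^d$ is a tame chain of the following form. Its first $d$ cuts, the *floors*, require the coordinates to be nonnegative and lead from $(-1,\dots,-1)$ to $\xi_0=0$. The remaining cuts $g_0,\dots,g_{N-1}$ lead through $\xi_1,\dots,\xi_N$. Each $\xi_i$ is the coordinatewise least point satisfying all preceding cuts. Because of the floors, the coordinates of the axis $\omega$ are positive and moderate.

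We attach a polygon to a staircase. Put
$$s(\xi)=\langle\omega,\xi\rangle,\quad\Delta_i=s(\xi_{i+1})-s(\xi_i),\quad a=\frac{\min_i\Delta_i}{4N},\quad\gamma_i=1+\frac iN.$$
The $\Delta_i$ are moderate by (6), since $\xi_{i+1}\ge\xi_i$. Choose a moderate $h$ with $mh\le1/(256N)$ and $mh\max_i\Delta_i\le a2^{-m}$. For $0\le i<N$ and $1\le j\le m$, let
$$\beta_{ij}=\frac i{4N}+jh\le\frac14.$$
In coordinates $(t,w,\xi)\in\mathbb R\times\mathbb R\times\mathbb R^d$, start from $A_{00}=0$ and define *short* and *long* edges by
$$A_{ij}-A_{i,j-1}=a2^{-j}(1,\beta_{ij},0),$$
$$A_{i+1,0}-A_{im}=(T_i,\ \beta_{im}T_i,\ \xi_{i+1}-\xi_i),\qquad T_i=\frac{\gamma_i\Delta_i}{1+\beta_{im}^2}\in[\Delta_i/2,2\Delta_i].$$
The vertices $A_{i0},\dots,A_{im}$ form *block $i$*. Let $\tau_{ij}=t+\beta_{ij}w-\gamma_is(\xi)$.

**Lemma 4.1.** *The polygon has the following properties.*

(a) *Let $A$ be a vertex that comes after $A_{ij}$ or lies in an earlier block. Then $\tau_{ij}(A)\ge\tau_{ij}(A_{ij})+a2^{-m-1}$, with the single exception that $\tau_{im}(A_{i+1,0})=\tau_{im}(A_{im})$.*

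(b) *Put $\ell_{ij}=8^{-j}(\tau_{ij}(A_{ij})-\tau_{ij})$. At $A_{i,j-1}$ we have $\ell_{ij}\ge a16^{-j}$, and $\ell_{ij'}\le\ell_{ij}/2$ for $j'>j$.*

(c) *Let $1\le j<m$, $\alpha=\beta_{ij}+h/2$ and $0\le\mu\le8h$. At every other vertex, the function $w-\alpha t+\mu s(\xi)$ exceeds its value at $A_{ij}$ by at least $ah2^{-m-1}$.*

*Parts* (a) *and* (b) *remain true if all $\beta_{ij}$ are replaced by zero.*

*Proof.* Along a short edge with index $j'$, the increment of $\tau_{ij}$ lies between $a2^{-j'}$ and $\frac{17}{16}a2^{-j'}$. This gives (b).

Along the long edge leaving block $i'$, the increment is
$$(i'-i)\Delta_{i'}/N+(\beta_{ij}-\beta_{i'm})\beta_{i'm}T_{i'}.$$
Here $\beta_{i'm}T_{i'}\le\Delta_{i'}/2$. For $i'\ne i$ we have $|\beta_{ij}-\beta_{i'm}|\le|i-i'|/(2N)$. So the increment has the sign of $i'-i$ and size at least $3a$, while the short edges of one block contribute at most $17a/16$. For $i'=i$, the increment is zero if $j=m$. If $j<m$, it is at least $-a2^{-m-1}$ and follows an increase of at least $a2^{-m}$. This proves (a).

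For (c), the slope $\Delta w/\Delta t$ of an edge is at least $\alpha+h/2$ after $A_{ij}$ and at most $\alpha-h/2$ before it. This settles all later edges and all earlier short edges. An earlier long edge has slope at most $\alpha-1/(8N)$. Along it the function decreases by at least $\Delta_{i'}/(16N)-8h\Delta_{i'}\ge a/8$. □

The first example raises the dimension by one, in the spirit of the deformed cubes of Klee and Minty [12].

**Example 4.1.** *For every $d\ge1$ there is a staircase in $\mathbb R^d$ with $N\ge m^d$.*

For $d=1$, use the cuts $8^{-j}(1-2^{-j}-\xi)$, $j=1,\dots,m$, after a floor of higher rank.

Given a staircase in $\mathbb R^d$, take its polygon with all $\beta_{ij}=0$ and drop the coordinate $w$. After the $d+1$ floors, use the cuts $\ell_{i1},\dots,\ell_{im},g_i$ for $i=0,\dots,N-1$. By Lemma 4.1(a), each vertex satisfies all preceding cuts.

It is the least such point. Indeed, in block $i$ every feasible point has $\xi\ge\xi_i$, and the latest cut of type $\ell$ is active and bounds $t$ from below. The vertices increase coordinatewise, so each is the projection of the previous one.

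Give rank $0$ to the $g_i$ and rank $1$ to the $\ell_{ij}$. Give the floors higher ranks, decreasing in time. The rank rule applies by Lemma 4.1(a) and (b). The direction of $(3,\omega)$ is an axis, and there are $N(m+1)$ steps after the floors. □

The next example uses the directions of a staircase a second time. It is the source of the quadratic exponent.

**Example 4.2.** *Let $d\ge1$. If $\mathbb R^{d+1}$ has a tame chain of length $N'$, then $\mathbb R^{d+2}$ has a tame chain of length at least $m^d(m-1)N'$.*

Call the given chain the *inner chain*. Take the polygon of a staircase in $\mathbb R^d$ with $N\ge m^d$. Use the Euclidean norm
$$\|(t,w,\xi)\|^2=t^2+w^2+\eta^2\|\xi\|^2.$$
We choose small moderate numbers $\delta$, then $\eta$, then $\sigma$. Each only has to be smaller than moderate quantities fixed before it.

*The path.* Start at $(0,0,-1,\dots,-1)$ and apply the $d$ floors. Then follow the polygon, making a *detour* at every $A_{ij}$ with $1\le j<m$. At such a vertex write
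$$\beta=\beta_{ij},\qquad\gamma=\gamma_i,\qquad\alpha=\beta+h/2,\qquad\varphi=w-\alpha t,$$
$$\lambda=\frac{(\gamma+1/2)h}{1+\alpha\beta},\qquad\mu=\frac{\lambda\gamma+\eta^2h}{1-\lambda\beta}\in(0,8h].$$
The detour has three parts.

1. Move by $\delta M_1$, where $M_1=(\gamma h-\beta,1,h\omega)$. The cut requires $\varphi+\mu s$ to be at least its value at the endpoint.
2. Move by $(\delta h/2)M_2$, where $M_2=(-\alpha,1,-\omega)$. The cut requires $\varphi-\eta^2s$ to be at least its value at the endpoint.
3. Starting at the current point, run a copy of the inner chain scaled by $\sigma$. Place it in the hyperplane orthogonal to $(1,\alpha,0)$, with its axis along $(-\alpha,1,0)$. Extend its cuts to be constant along $(1,\alpha,0)$.

Each polygon edge changes $(t,w)$ by its prescribed increments and sets $\xi$ to its prescribed value. A long edge uses the cut $g_i$. A short edge uses $\ell_{ij}$, shifted to vanish at the actual endpoint.

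In the coordinates $(t,w,\xi)$, every point after the floors is within $O(Nm\delta)$ of its polygon vertex. So the positive margins in Lemma 4.1 survive, up to a constant factor. The equality in part (a) stays exact, because there is no detour at $A_{im}$ or $A_{i+1,0}$.

*Every cut holds at all later points.* The first move preserves $\tau_{ij}$ and sets $\xi=\xi_i+\delta h\omega$. The second move sets $\xi=\xi_i+\delta h\omega/2$ and increases both $\tau_{ij}$ and $\varphi+\mu s$ by at least $\delta h/4$. At this point $\ell_{ij}$, the first detour cut, the floors and all earlier $g_{i'}$ have moderate slack. They therefore hold throughout the inner run when $\sigma$ is small.

The second detour cut holds during that run by (16), because $M_2$ is within $\eta$ of $(-\alpha,1,0)$. Lemma 4.1(a) covers the cuts $\ell_{ij}$ at the remaining later points. The floors and the $g_i$ hold at all later vertices by the definition of a staircase.

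Each detour cut also holds at all points attached to any other vertex, earlier or later. For the first two cuts this follows from Lemma 4.1(c), with $\eta$ small. For an inner cut, such a point is displaced from the start of the copy by a moderate amount along the axis, independently of $\eta$. Its lateral displacement within the hyperplane is at most $\eta2^{O(m)}$. Tameness of the inner chain makes the cut negative there when $\eta$ and $\sigma$ are small.

*Every step is a projection.* We check Lemma 2.1(a). In our norm, $\nabla\tau_{ij}=(1,\beta_{ij},-\gamma_i\omega/\eta^2)$. Direct substitution gives
$$M_1=\lambda\nabla\tau_{ij}+(1-\lambda\beta)\nabla(\varphi+\mu s),\qquad M_2=\nabla(\varphi-\eta^2s).$$
So both moves are nonnegative combinations of inward normals of cuts that are active at their endpoints. The inner steps inherit this property from the inner chain.

A polygon step has the form
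$$(T,\beta_{ij}T,\Delta\xi)=T\nabla\tau_{ij}+(0,\ 0,\ \Delta\xi+T\gamma_i\omega/\eta^2),$$
with $j=m$ for a long edge. The cut $\ell_{ij}$ is active at its endpoint. For small $\eta$, the last vector has nonnegative coordinates. Since the endpoint has the least feasible $\xi$, the criterion holds again. In all cases the new cut has a moderate positive value at the starting point.

*Depth and tameness.* Give ranks $0,1,2,3,4$ to the $g_i$, the $\ell_{ij}$, the inner cuts, the second detour cuts and the first detour cuts, in that order. Give the floors higher ranks, decreasing in time.

After the floor steps, a detour cut is positive only within its own detour, and $\ell_{ij}$ is positive only within block $i$. So the rank rule applies. Equal ranks are handled by the staircase, by Lemma 4.1(b) and by the inner chain.

Along $(3,3,\omega)$, the function $s$ increases at rate $1$, each $\tau_{ij}$ at rate at least $1$, and each $\varphi$ at rate at least $2$. The $\xi$-part of this vector has norm $\eta$. Hence its direction is an axis, and the chain is tame. It contains $N(m-1)$ copies of the inner chain. □

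*Proof of Theorem 3.2.* Use Example 4.1 for $n=1,2$, and then apply Example 4.2 repeatedly. Since $E_{d+2}=E_{d+1}+d+1$, we obtain a tame chain in $\mathbb R^n$ of length $N\ge(m-1)^{E_n}$.

Multiply $\ell_k$ by $2-k/N$, so that $\ell_i(u_j)<v_j$ whenever $i\ne j$. All cuts are negative at $p=u_N+\omega$, where $\omega$ is now the axis of this chain. Rescale so that $p$ and all $u_k$ lie in a ball $C$ of diameter $1$ and $\|\nabla\ell_k\|\le1$. Then $v_k\ge2^{-cm}$ for some $c=c(n)$. Intersecting with $C$ changes no projection.

Choose $r>0$ with $2r<\min_k v_k$ and $\ell_k(p)\le-r$ for all $k$. Define
$$\Gamma(y)=\sum_{k<N}\chi_k(y)\nabla\ell_k,\qquad\chi_k(y)=\max\{0,\,1-\|y-u_{k+1}\|/r\}.\tag{17}$$
The supports are disjoint by (6), so $\Gamma$ is Lipschitz and $\Lambda\le1$. Where $\chi=\chi_k(y)>0$, the identity $\ell_k(u_{k+1})=0$ gives
$$\langle\Gamma(y),x-y\rangle=\chi\,(\ell_k(x)-\ell_k(y))\le\chi\ell_k(x)+\chi(1-\chi)r.$$

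At $x=p$ this is nonpositive, so $p\in S_D$. At $x=u_j$, $j<N$, it is at most $v_j$, with equality exactly when $y=u_{j+1}$. Thus $\Phi(u_j)=v_j$, Step 1 must return the cut $\ell_j$, and the algorithm follows the chain. Taking $m=\lfloor c^{-1}\log_2(1/\varepsilon)\rfloor-1$ finishes the proof. □

*Proof of Corollary 3.1.* By convexity, $\ell_i(u_j)\le F(u_j)-F^*=v_j$. So a run is a $1$-chain, and its diameter is at most $2$. After rescaling, (15) gives the upper bound.

For the lower bound, take the rescaled chain above and let $F=\max\{0,\ell_0,\dots,\ell_{N-1}\}$. Then $F^*=F(p)=0$, and $F=\ell_j$ near $u_j$. The method therefore follows the chain. □

For comparison, replace $H_k$ in Step 2 by the stored half-space farthest from $u_k$. Each step then has length at least $\Phi(u_k)/(\kappa\max_C\|\Gamma\|)$. By Lemma 2.1(a), relative gap $\varepsilon$ is reached within $\kappa^2\varepsilon^{-2}$ iterations. The classical zigzag between two half-spaces shows that this order is attained.

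**Example 4.3.** Let $n\ge2$, let $C$ be the ball of radius $1/2$ about the origin, and let $\psi$ be small with $\sin2\psi=8\varepsilon$. Put $\ell_\pm(x)=x_1\sin\psi\pm x_2\cos\psi$. Define $\Gamma$ as in (17), with one center on each hyperplane $\ell_\pm=0$, the two centers distinct and in $C$, and $r$ small. Then $(-1/4,0,\dots,0)\in S_D$.

Start at $u_0=\frac14(\cos\psi,\sin\psi,0,\dots,0)$ with $\kappa=1$. The iterates alternate between the two hyperplanes, and $\Phi(u_k)=2\varepsilon\cos^k2\psi$ as long as this value exceeds $r$. Hence order $\varepsilon^{-2}$ iterations are needed. □

## 5. Conclusions

In fixed dimension $n$, projecting the current iterate onto all stored deep cuts has worst-case complexity $\Theta((\log(1/\varepsilon))^{n(n-1)/2+1})$. This holds for continuous variational inequalities with a Minty solution on a compact convex set, and for Lipschitz convex minimization with known optimal value. For $n\ge2$, the farthest half-space rule with such cuts has complexity $\Theta(\varepsilon^{-2})$.

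This settles the comparison of the two kinds of update in [4] by iteration count when the cuts are deep. The theorems do not cover the local line-search cuts used there. The constant $A(n,\kappa)$ comes from a compactness argument and is not explicit.
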